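# How Many Fibers Does a Non-Euclidean Tensor Factor Update Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic algorithms for canonical polyadic decomposition (CPD) often update a factor matrix from a few sampled fibers. Under least squares, about $R$ fibers suffice for a near-optimal rank-$R$ update. This work determines the corresponding number for nonnegative CPD under the $\beta$-divergence and finds a discontinuity on each side of $\beta=2$. For every $\beta<2$, a constant-factor update can require all the fibers. For the Kullback–Leibler loss this happens at rank two and with Poisson data. If the fixed factors have dynamic range $\kappa$ and the multiplicative noise is bounded, the number is $\Theta((\log\kappa)^{R-1})$ at fixed rank. For $\beta>2$, it is $R^{\max\{2,\beta/2\}}$ up to logarithmic factors. This bound is attained by a sampling distribution that depends on neither the data nor the constraints.

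## I. Introduction

Fixing all but one factor of a CPD model leaves a regression problem with many responses. Its observations are the *fibers* of the tensor along one mode. Pu, Ibrahim, Fu and Hong [1] carried fiber sampling [2], [3] from least squares to non-Euclidean losses, including the $\beta$-divergence. Their synthetic experiments use $2R$ fibers per iteration for every loss, and their implementation takes several steps on each sampled subproblem.

This raises a question: *how many fibers determine a good update?* Under least squares, all responses have the same Hessian, so they agree on which fibers matter. Under any other $\beta$-divergence, each response has its own Hessian, but all responses must still share one sample. We determine the cost of that sharing.

### A. Prior Works

The analyses in [1] and in its accelerated successor [4] concern stationarity. Relative-error guarantees for sampled updates are known for least squares [5]–[8]. For the loss $|x-m|^\beta$, Woodruff and Yasuda [10], building on [9], obtained bounds independent of the number of responses. For regression with response-dependent weights, oblivious sketches are available [11], but they mix all the fibers.

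For Poisson regression with one response, [12] and [13] rule out small summaries that preserve the loss at every parameter. Those bounds do not exclude finding a good minimizer from a small sample. In fact, $2R$ weighted observations preserve the optimal fit of one response exactly (Remark 1). The obstruction studied here comes from having many responses.

**Table I. Worst-case number of fibers for a constant-factor update.**

| Loss | Fibers | Source |
|---|---|---|
| Least squares ($\beta=2$) | $\tilde\Theta(R)$ | [5]–[8] |
| $\lvert x-m\rvert^\beta$, $\beta\ge1$ | $\tilde O(R^{\max\{1,\beta/2\}})$ | [9], [10] |
| $\beta$-div., $\beta<2$ | all | Theorem 1 |
| $\beta$-div., $\beta<2$, range $\kappa$, bounded noise, fixed $R$ | $\Theta((\log\kappa)^{R-1})$ | Theorem 2 |
| $\beta$-div., $2<\beta\le4$ | $\tilde\Theta(R^2)$ | Theorems 3, 4 |
| $\beta$-div., $\beta\ge4$ | $\tilde\Theta(R^{\beta/2})$ | Theorems 3, 4 |

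### B. Contributions

- **Lower bounds for every sampling rule.** They cover adaptive algorithms, and hence every step size and resampling schedule. They also cover weighted samples chosen after seeing all the data.
- **A nearly optimal sampler for $\beta>2$.** It allows arbitrary closed constraints on the nonnegative factor, including simplex constraints on its columns. For $2<\beta\le4$, its cost $\tilde O(R^2/\varepsilon^2)$ is optimal in both $R$ and $\varepsilon$ up to logarithms.
- **The exact order in the dynamic range for $\beta<2$.** At fixed rank and with bounded noise, the upper and lower bounds agree up to constants.

### C. Notation

We write $[n]=\{1,\dots,n\}$ and $p=\beta-2$, and we assume $R\ge2$. The vector $e_r$ is the $r$th coordinate vector. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\beta$ unless stated otherwise. A tilde hides logarithmic factors in $R$ and $1/\varepsilon$.

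## II. Fiber Complexity under the $\beta$-Divergence

The $\beta$-divergence can be written as

$$
d(x|m)=\int_m^x(x-t)t^p\,dt=(x-m)^2\Phi(x,m),\qquad 
\Phi(x,m)=\int_0^1(1-t)\big((1-t)m+tx\big)^p dt, \tag{1}
$$

with values at zero defined by limits. The cases $\beta=1$ and $\beta=0$ are the generalized Kullback–Leibler (KL) and Itakura–Saito divergences. The function $d$ is homogeneous of degree $\beta$, and it increases when either argument moves away from the other.

Let $X\in\mathbb R_+^{J\times I}$ be a tensor unfolding whose rows are the fibers. Let $H\in\mathbb R^{J\times R}$ be the Khatri–Rao product of the fixed factors. We assume that its rows $h_j$ are entrywise positive. Every such $H$ occurs for tensors of order two.

For a factor $A$ with rows $a_i$, and weights $w\in\mathbb R_+^J$, put

$$
F_w(A)=\sum_{j=1}^Jw_j\sum_{i=1}^I d(X_{ji}\,|\,h_j^Ta_i),\qquad F=F_{\mathbf 1},\qquad \mathrm{OPT}=\min_{A\in\mathcal A}F(A).
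$$

The constraint set $\mathcal A$ is $\mathbb R_+^{I\times R}$ unless stated otherwise. For $\beta<2$ we take $X$ positive, except for Poisson data. We use two models.

- A **$K$-accurate algorithm with budget $s$** knows $H$ and $\mathcal A$. It reads at most $s$ fibers, possibly adaptively and at random. For each $X$, it returns $\hat A\in\mathcal A$ with $F(\hat A)\le K\cdot\mathrm{OPT}$ with probability at least $2/3$.
- A **$K$-coreset** is a weight vector $w$, which may depend on $X$, such that every minimizer of $F_w$ on $\mathcal A$ has loss at most $K\cdot\mathrm{OPT}$. Its size is the number of nonzero weights.

We say that $H$ **requires $s$ fibers for accuracy $K$** if, for some $I$, every $K$-accurate algorithm has budget at least $s$ and some $X$ has no $K$-coreset of size less than $s$.

We call $X$ **regular** if it is entrywise within a factor $2$ of a positive matrix $HA^T$ with $A\ge0$.

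## III. Proposed Approach

### A. Sampling Distribution

Let $\beta>2$. When a response is fitted exactly by $a$, its Hessian is

$$
G(a)=\sum_j(h_j^Ta)^p\,h_jh_j^T .
$$

We seek one sample that preserves $G(a)$ for all $a\ge0$. To find it, we compare these Hessians with finitely many fixed matrices. All inverses and determinants are taken on the row space of $H$.

For a tuple $\nu=(r_1,\dots,r_n)$ and a vector $y$, write $|\nu|=n$ and $y_\nu=y_{r_1}\cdots y_{r_n}$. If $p\le2$, let $\mathcal V=[R]$. If $p>2$, let $\mathcal V=[R]^k\cup[R]^{k+1}$, where $k$ is the integer with $2k<p\le2k+2$. For $\nu\in\mathcal V$, define

$$
M_\nu=\sum_jc_{j\nu}\,h_{j\nu}^{p/|\nu|}h_jh_j^T,\qquad 
\lambda_{j\nu}=h_j^TM_\nu^{-1}h_j,\qquad 
\ell_{j\nu}=h_{j\nu}^{p/|\nu|}\lambda_{j\nu}.
$$

For $p>1$, set $c_{j\nu}=1$. For $p\le1$, choose probability vectors $(c_{jr})_{r\in[R]}$, one for each $j$, that maximize the concave function $\sum_r\log\det M_r$. This balancing device comes from spectral hypergraph sparsification [14]. Finally, put

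$$
\tau_j=\begin{cases}\sum_rc_{jr}\ell_{jr},&p\le2,\\[2pt] \sum_\nu R^{p/2-|\nu|}\ell_{j\nu},&p>2,\end{cases}
\qquad q_j=\frac{\tau_j}{\sum_i\tau_i}. \tag{2}
$$

### B. Sampled Update

**Algorithm 1.**

1. Draw $j_1,\dots,j_s$ independently from $q$, and read these fibers.
2. Set $w_j=\#\{l:j_l=j\}/(sq_j)$.
3. Return a minimizer of $F_w$ on $\mathcal A$.

For $\beta>3$, the distribution $q$ is a mixture of leverage-score distributions. Each component belongs to a Khatri–Rao product of row-rescaled factors. The sampler of [7] can therefore be applied without forming $H$.

## IV. Complexity Analysis

### A. The Case $\beta<2$

All our lower bounds assign to each response a fiber that the other fibers cannot replace. A **$\theta$-isolating family of size $n$** consists of positive vectors $h_i,a_i$, vectors $v_i$ with $h_i^Tv_i\ne0$, and positive integers $N_i$, such that

$$
\sum_{j\ne i}N_j(h_j^Ta_i)^p(h_j^Tv_i)^2\le\theta N_i(h_i^Ta_i)^p(h_i^Tv_i)^2\qquad(i\in[n]). \tag{3}
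$$

**Lemma 1.** *Let $\beta\in\mathbb R$, and let $H$ list each $h_j$ of such a family $N_j$ times. Then $H$ requires $(1-4K\theta)n$ fibers for accuracy $K$, with $I=n$. The hard data can be taken arbitrarily close, in entrywise ratio, to an exact model $HA^T$.*

*Proof:* See Appendix A.

In particular, the bounds derived from Lemma 1 hold for regular data and do not depend on outliers.

**Theorem 1.** *Let $\beta<2$, $K\ge1$ and $n\ge2$.*

1. *Some $n\times R$ matrix $H$ requires all $n$ fibers for accuracy $K$. Here $R=2$ if $\beta\ne0$, and $R=3$ if $\beta=0$.*
2. *For $\beta=1$, there are a positive $n\times2$ matrix $H$ and a random positive $n\times2$ matrix $A$ with the following property. If $X$ has independent Poisson entries with means $HA^T$, every algorithm with budget $n-1$ has $F(\hat A)>K\cdot\mathrm{OPT}$ with probability at least $0.47$.*

*Proof:* See Appendix B.

**Remark 1.** Coresets of entries behave differently. Let $1\le\beta<2$ and fix one response. Its loss is strictly convex in the predictions.

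Give weight $1/2$ to at most $R$ rows that span the row space of $H$. By the conic Carathéodory theorem, at most $R$ further nonnegative weights reproduce the rest of the gradient at a minimizer. The weighted problem then has the same optimal predictions.

Thus, in Theorem 1(1), $4n$ entries give an exact update, while a fiber coreset needs all $n^2$ entries for any prescribed factor $K$.

The matrices in Theorem 1 have entries of very different sizes. Define the *range* of $H$ as its largest entry divided by its smallest.

**Theorem 2.** *Let $\beta<2$, $K\ge1$ and $\kappa\ge2$.*

1. *Some $H$ with $R$ columns and range at most $\kappa$ requires $c_{\beta,R,K}(\log\kappa)^{R-1}$ fibers for accuracy $K$, even on regular data.*
2. *For every $H$ with $R$ columns and range at most $\kappa$, there is a nonadaptive algorithm with budget $R(2\log_2\kappa+2)^{R-1}$ that is $CR$-accurate on regular data.*
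3. *Let $n$ be a power of two and $R=2\log_2n+1$. Some $n\times R$ matrix of range $R(8Kn)^{1/(2-\beta)}$ requires $n/2$ fibers for accuracy $K$.*

*Proof:* See Appendix C.

Parts 1 and 2 give the order $(\log\kappa)^{R-1}$ for fixed $R$ and fixed $K\ge CR$. Part 3 shows that a polynomial range already defeats sampling at logarithmic rank.

### B. The Case $\beta>2$

Put $P=\max\{2,p\}$ and $P'=P/(P-1)$. For $a\ge0$ and $v\in\mathbb R^R$, define

$$
f_j(a,v)=q_j^{-1/2}(h_j^Ta)^{p/2}\,h_j^Tv,\qquad \|f\|^2=\sum_jq_jf_j^2=v^TG(a)v .
$$

Let $\mathcal F$ be the set of these vectors with $\|f\|=1$. For $a\ne0$, let $\pi_j$ be the probability vector with entries $\pi_{jr}=h_{jr}a_r/h_j^Ta$.

**Lemma 2.** *There is $S$ with $R\le S\le CR^{\max\{2,\beta/2\}}$ such that the following hold for every $f=f(a,v)\in\mathcal F$.*

1. *There are $\mu_\nu\ge0$ with $\sum_\nu\mu_\nu M_\nu\preceq G(a)$ and $\sum_\nu\mu_\nu/\lambda_{j\nu}\ge(h_j^Ta)^p/(Sq_j)$ for all $j$.*
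2. *$f_j^2\le S$ for all $j$.*
3. *There is a probability vector $\omega$ with the same support as $a$ such that $\|\pi_j/\omega\|_{L^{P'}(\omega)}\le(S/f_j^2)^{1/P}$ for all $j$.*

*Proof:* See Appendix D.

Part 2 is a sensitivity bound. Combining it with a standard dimension count would cost an extra factor of $R$. Parts 1 and 3 avoid this loss by giving short approximate descriptions of $f$.

**Lemma 3.** *Let $s\ge S$, $\eta\in[1/s,1]$ and $\delta\in[1/s,\sqrt S]$, and let $\mathcal J\subseteq[J]$ have at most $s$ elements. There is a set $\mathcal N\subset\mathbb R^{\mathcal J}$ with*

$$
\log|\mathcal N|\le CS\eta^{2-P}\delta^{-2}\log^2s
$$

*such that each $f\in\mathcal F$ has some $g\in\mathcal N$ with $|g_j-f_j|\le\eta|f_j|+\delta$ and $|g_j|\le2|f_j|$ for all $j\in\mathcal J$.*

*Proof:* See Appendix E.

**Theorem 3.** *Let $\beta>2$, $0<\varepsilon\le1/2$, and*

$$
s\ge C\,R^{\max\{2,\beta/2\}}\,\varepsilon^{-\max\{2,\beta-2\}}\log^4(R/\varepsilon).
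$$

*For every $I$, every $X\ge0$ and every nonempty closed $\mathcal A\subseteq\mathbb R_+^{I\times R}$, the weights of Algorithm 1 form a $(1+\varepsilon)$-coreset with probability at least $0.9$.*

*Proof:* See Appendix F.

**Theorem 4.** *Let $\beta>2$ and $K\ge1$, and let $R$ be sufficiently large in terms of $\beta$ and $K$.*

1. *Some $H$ with $R$ columns requires $cR^{\max\{2,\beta/2\}}/K$ fibers for accuracy $K$.*
2. *For $0<\varepsilon\le1/8$, there are $H$ and a finite set $\mathcal A$ for which every $(1+\varepsilon)$-accurate algorithm has budget at least $cR^{\max\{2,\beta/2\}}/\varepsilon^2$.*

*Proof:* See Appendix G.

## V. Conclusion

Least squares is the only $\beta$-divergence for which a nearly linear number of fibers, in terms of the rank, always determines a good update. Immediately above $\beta=2$ the number is quadratic. Below $\beta=2$, no function of the rank bounds it.

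These are worst-case results for one factor update, so they do not contradict the stationarity analysis or the experiments in [1]. They count fibers rather than running time, and the sampled problem is nonconvex when $\beta>2$. The optimal power of $\varepsilon$ for $\beta>4$ remains open.

## References

[1] W. Pu, S. Ibrahim, X. Fu, M. Hong, "Stochastic mirror descent for low-rank tensor decomposition under non-Euclidean losses," arXiv:2104.14562.

[2] C. Battaglino, G. Ballard, T. Kolda, "A practical randomized CP tensor decomposition," *SIAM J. Matrix Anal. Appl.*, 2018.

[3] X. Fu et al., "Block-randomized stochastic proximal gradient for low-rank tensor factorization," arXiv:1901.05529.

[4] Z. Liu, Q. Wang, C. Cui, Y. Xia, "Inertial accelerated stochastic mirror descent for large-scale generalized tensor CP decomposition," arXiv:2402.15771.

[5] P. Drineas, M. Mahoney, S. Muthukrishnan, "Sampling algorithms for $\ell_2$ regression and applications," *SODA*, 2006.

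[6] B. Larsen, T. Kolda, "Practical leverage-based sampling for low-rank tensor decomposition," *SIAM J. Matrix Anal. Appl.*, 2022.

[7] V. Bharadwaj et al., "Fast exact leverage score sampling from Khatri–Rao products with applications to tensor decomposition," *NeurIPS*, 2023.

[8] K. Hayashi, S. Aksoy, G. Ballard, H. Park, "Randomized algorithms for symmetric nonnegative matrix factorization," arXiv:2402.08134.

[9] C. Musco, C. Musco, D. Woodruff, T. Yasuda, "Active linear regression for $\ell_p$ norms and beyond," arXiv:2111.04888.

[10] D. Woodruff, T. Yasuda, "Coresets for multiple $\ell_p$ regression," arXiv:2406.02432.

[11] I. Razenshteyn, Z. Song, D. Woodruff, "Weighted low rank approximations with provable guarantees," *STOC*, 2016.

[12] A. Molina, A. Munteanu, K. Kersting, "Core dependency networks," *AAAI*, 2018.

[13] H. C. Lie, A. Munteanu, "Data subsampling for Poisson regression with $p$th-root-link," arXiv:2410.22872.

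[14] J. R. Lee, "Spectral hypergraph sparsification via chaining," *STOC*, 2023.

[15] M. Dereziński, M. Warmuth, "Unbiased estimates for linear regression via volume sampling," arXiv:1705.06908.

[16] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[17] T. Zhang, "Covering number bounds of certain regularized linear function classes," *J. Mach. Learn. Res.*, 2002.

[18] P. Goldberg, M. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, 1995.

[19] J. Bourgain, J. Lindenstrauss, V. Milman, "Approximation of zonoids by zonotopes," *Acta Math.*, 1989.

[20] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[21] N. Nisan, A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, 1994.

# Supplementary Materials

## Appendix A: Proof of Lemma 1

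Put $m_i=h_i^Ta_i$. For small $\Delta>0$, choose $x_i^-<m_i<x_i^+$ with $N_i\,d(x_i^\pm|m_i)=\Delta$. For $\sigma\in\{\pm\}^n$, define $X^\sigma$ as follows. Column $i$ equals $x_i^{\sigma_i}$ on the copies of $h_i$, and equals $h_j^Ta_i$ on the copies of every other $h_j$.

Let $A^\sigma$ have rows $a_i+t_iv_i$, where $t_i=(x_i^{\sigma_i}-m_i)/h_i^Tv_i$. These rows are positive for small $\Delta$, and they fit the modified entries exactly. By (1) and (3), the loss of $A^\sigma$ in column $i$ is, as $\Delta\to0$,

$$
(1+o(1))\frac{t_i^2}{2}\sum_{j\ne i}N_j(h_j^Ta_i)^p(h_j^Tv_i)^2\le(1+o(1))\theta\Delta .
$$

Hence, for small $\Delta$,

$$
\mathrm{OPT}\le F(A^\sigma)\le2\theta n\Delta. \tag{4}
$$

*Algorithms.* Draw $\sigma$ uniformly. Condition on the randomness and the observations of an algorithm with budget $s<n$. At least $n-s$ signs remain independent and uniform.

For each such $i$, one of the two signs places $m_i$ weakly between $x_i^{\sigma_i}$ and the prediction $h_i^T\hat a_i$. That sign causes loss at least $\Delta$. Thus $F(\hat A)\ge(n-s)\Delta/2$ with probability at least $1/2$. This event intersects the success event, so (4) gives $n-s\le4K\theta n$.

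*Coresets.* Fix any $\sigma$ and a coreset of size $s$. If no copy of $h_i$ has positive weight, then $a_i$ has zero weighted loss in column $i$. The other columns also have minimizers, because a row whose predictions all exceed the data can be scaled down. Some minimizer of $F_w$ therefore has true loss at least $(n-s)\Delta$. Apply (4) again. ∎

## Appendix B: Proof of Theorem 1

*A grid family.* Let $L>1$. For $u\in\{0,\dots,n_0-1\}^{R-1}\times\{0\}$, let $\bar u$ be the mean of its $R$ coordinates, and set

$$
h_u=(L^{u_r})_r,\qquad a_u=(L^{-u_r})_r,\qquad v_u=e_R,\qquad N_u^*=L^{|p|\bar u}.
$$

For now, use the real weights $N^*$ in (3). Since $p<0$, the ratio of the term for $u+z$ to the term for $u$ is

$$
L^{|p|\bar z}\Big(\frac1R\sum_rL^{z_r}\Big)^{-|p|}\le R^{|p|}\,y^{\sum_r(\max z-z_r)},\qquad y=L^{-|p|/R}.
$$

Because $z_R=0$, the nonnegative integer vector $(\max z-z_r)_r$ determines $z$, and it is nonzero when $z\ne0$. The ratios over $z\neq 0$ therefore sum to at most

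$$
R^{|p|}\big((1-y)^{-R}-1\big). \tag{5}
$$

This tends to zero as $L\to\infty$, uniformly in $n_0$.

*Part 1.* Suppose $\beta\ne0$, and take $R=2$ and $n_0=n$. The terms of (3) are homogeneous of degree $\beta$ in $h_j$. Multiplying $h_u$ by $(N_u^*)^{1/\beta}$ thus gives a $\theta$-isolating family with all multiplicities one and $\theta$ arbitrarily small.

For $\beta=0$, take $h_j=(1,L^j,L^{2j})$, $a_i=(L^i,1,L^{-i})$, $v_i=e_2$ and $N_j=1$. The terms of (3) are $(1+L^{i-j}+L^{j-i})^{-2}$. The diagonal term is $1/9$, and the others sum to at most $2/(L^2-1)$.

In both cases, apply Lemma 1 with $\theta<1/(4Kn)$.

*Part 2.* Put $\Delta=600Kn^2$ and $\theta=10^{-4}/(n\Delta)$, and use the rank-two family above. By homogeneity, scaling all $a_i$ by a large factor realizes the construction of Appendix A at this $\Delta$, with arbitrarily small relative perturbations. Let $A=A^\sigma$ with $\sigma$ uniform.

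Compare Poisson data with means $X^\sigma$ to Poisson data with means $H(A^\sigma)^T$. The KL divergence between Poisson laws with means $x$ and $m$ is $d(x|m)$. By (4) and Pinsker's inequality, the two data laws are within total variation distance $\sqrt{\theta n\Delta}=0.01$.

Under the first law, condition on the algorithm's randomness and observations, and let $i$ be an unread fiber. Write $x=x_i^{\sigma_i}$. With probability at least $1/2$, $m_i$ lies weakly between $x$ and the prediction.

Also $(x-m_i)^2=(2+o(1))\Delta x$. For either sign, Chebyshev's inequality gives $|X_{ii}-x|\le|x-m_i|/2$ with probability at least $0.99$. When both events occur,

$$
F(\hat A)\ge d\big(\tfrac{x+m_i}2\,\big|\,m_i\big)=(\tfrac14+o(1))\Delta\ge120Kn^2 .
$$

Under the second law, this bound holds with probability at least $0.48$. Under that law we also have $\mathbb E\,\mathrm{OPT}\le n^2$, because $d(x|m)\le(x-m)^2/m$. So $\mathrm{OPT}\le100n^2$ with probability at least $0.99$. ∎

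## Appendix C: Proof of Theorem 2

*Part 1.* Use the grid family with multiplicities $\lceil N_u^*\rceil\le2N_u^*$. Choose $L=L(\beta,R,K)$ so that (5) is at most $1/(16K)$, and take $n_0=1+\lfloor\log\kappa/\log L\rfloor$. The range is at most $\kappa$. Lemma 1 gives the lower bound $n_0^{R-1}/2$.

*Part 3.* Let $\kappa$ be the stated range. For $u\in\{0,1\}^{\log_2n}$, put $h_u=(\kappa^{u},\kappa^{\mathbf 1-u},1)$, with entrywise powers. Let $a_u$ be the entrywise reciprocal of $h_u$, and let $v_u=e_R$ and $N_u=1$.

Then $h_u^Ta_u=R$, and $h_{u'}^Ta_u\ge\kappa$ for $u'\ne u$. So (3) holds with $\theta=n(R/\kappa)^{|p|}=1/(8K)$, and Lemma 1 applies.

*Part 2.* We use the following result.

**Fact 1** ([15]). *Let $Z$ have full column rank $r$. Choose $r$ of its rows with probability proportional to their squared determinant, and interpolate a vector $y$ on those rows. The expected squared error over all rows is at most $(r+1)\min_u\|Zu-y\|^2$.*

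Group the rows of $H$ into cells according to $(\lfloor\log_2(h_{jr}/h_{jR})\rfloor)_{r<R}$. There are at most $(2\log_2\kappa+2)^{R-1}$ cells. Within a cell, $h_j^Ta/h_{jR}$ varies by a factor of at most $2$ for every nonzero $a\ge0$. For a column $x$ of regular data, $x_j/h_{jR}$ therefore varies by a factor of at most $8$.

In each cell, apply Fact 1 to least squares with weights $h_{jR}^p$, using a basis of the column space. This reads at most $R$ fibers, and the same fibers serve all columns.

Fix a sampled index $j_0$ in the cell. Clip the fitted value at $j$ to the interval $[1/8,8]\cdot x_{j_0}h_{jR}/h_{j_0R}$, which contains $x_j$. The resulting values $\tilde x_j$ satisfy $\tilde x_j/x_j\in[1/64,64]$ and

$$
\mathbb E\sum_{j\in\text{cell}}x_j^p(\tilde x_j-x_j)^2\le CR\min_u\sum_{j\in\text{cell}}x_j^p(h_j^Tu-x_j)^2. \tag{6}
$$

Let $m^*=Ha^*$ be the optimal prediction for this column. The minimum in (6) is at most $C\sum_{j\in\text{cell}}d(x_j|m_j^*)$, by the following two cases.

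- If some ratio $m_j^*/x_j$ in the cell lies in $[1/2,2]$, then all of them lie in $[1/32,32]$. Take $u=a^*$ and use (1).
- Otherwise $d(x_j|m_j^*)\ge cx_j^\beta$ throughout the cell. Take $u=0$.

Hence $E=\sum_{j,i}X_{ji}^p(\tilde X_{ji}-X_{ji})^2$ has expectation at most $CR\cdot\mathrm{OPT}$.

Next, if $\tilde x/x\in[1/64,64]$, then for all $m\ge0$,

$$
d(x|m)\le C\big(d(\tilde x|m)+x^p(x-\tilde x)^2\big). \tag{7}
$$

To prove this, note that $\Phi(x,m)\asymp\Phi(\tilde x,m)$ by (1). For $m\ge x/128$, use $\Phi(x,m)\le Cx^p$ and $(x-m)^2\le2(\tilde x-m)^2+2(x-\tilde x)^2$. For $m<x/128$, use $|x-m|\le128|\tilde x-m|$.

Return an optimal factor $\hat A$ for the data $\tilde X$. Applying (7) in both directions gives $F(\hat A)\le C(\mathrm{OPT}+E)$. Markov's inequality completes the proof. ∎

## Appendix D: Proof of Lemma 2

Sums involving $\pi_j$ are restricted to the support of $a$. We repeatedly use

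$$
M_\nu\succeq h_jh_j^T/\lambda_{j\nu},\qquad \sum_jc_{j\nu}\ell_{j\nu}=\operatorname{rank}H. \tag{8}
$$

Part 2 follows from part 1 and the first relation in (8), so it remains to prove parts 1 and 3.

**The case $p\le2$.** Put $S=\sum_j\tau_j=R\operatorname{rank}H$ and $\mu_r=a_r^p$. For $y\ge0$ we have $\sum_rc_{jr}y_r^p\le(\sum_ry_r)^p$. This holds by superadditivity when $p>1$, and because $\sum_rc_{jr}=1$ when $p\le1$. Hence $\sum_r\mu_rM_r\preceq G(a)$.

We claim that

$$
\sum_r\pi_{jr}^{2-p}\ell_{jr}\le\tau_j=Sq_j. \tag{9}
$$

For $p>1$, this follows from $\pi_{jr}^{2-p}\le1$.

For $p\le1$, the log-determinant objective is upper semicontinuous on a compact set and finite at uniform $c$. It thus has a maximizer, at which every $M_r$ is positive definite. Its partial derivative in $c_{jr}$ is $\ell_{jr}$, so optimality on each simplex gives $\max_r\ell_{jr}=\tau_j$. Since $\sum_r\pi_{jr}^{2-p}\le1$, (9) follows.

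Cauchy–Schwarz and (9) now give

$$
\sum_r\frac{\mu_r}{\lambda_{jr}}=(h_j^Ta)^p\sum_r\frac{\pi_{jr}^p}{\ell_{jr}}\ge\frac{(h_j^Ta)^p}{Sq_j},
$$

which proves part 1.

The numbers $a_r^pv^TM_rv$ sum to at most $1$. Normalize them to obtain $\omega$. By (8), $\omega_r\ge q_jf_j^2\pi_{jr}^p/\ell_{jr}$. Then (9) gives $\sum_r\pi_{jr}^2/\omega_r\le S/f_j^2$, which is part 3.

**The case $p>2$.** By (8), $\sum_j\tau_j=2R^{p/2}\operatorname{rank}H$. Put $S=2\cdot4^{k+1}\sum_j\tau_j$ and $\mu_\nu=\frac12a_\nu^{p/|\nu|}$. For $n\in\{k,k+1\}$ we have $p/n\ge1$, so for $y\ge 0$,

$$
\sum_{|\nu|=n}y_\nu^{p/n}=\Big(\sum_ry_r^{p/n}\Big)^n\le\Big(\sum_ry_r\Big)^p .
$$

This proves $\sum_\nu\mu_\nu M_\nu\preceq G(a)$.

Fix $j$, and let $B=\{r:\pi_{jr}\ge R^{-1/2}\}$. If $\pi_j(B)\ge1/2$, set $\mathcal W=B^k$. Otherwise set $\mathcal W=(\operatorname{supp}a\setminus B)^{k+1}$. In either case, $\sum_{\nu\in\mathcal W}\pi_{j\nu}\ge2^{-k-1}$.

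The exponent $2-p/|\nu|$ is negative in the first case and nonnegative in the second. So in both cases $\pi_{j\nu}^{2-p/|\nu|}\le R^{p/2-|\nu|}$ on $\mathcal W$. Cauchy–Schwarz gives

$$
\sum_{\nu\in\mathcal W}\frac{\pi_{j\nu}^{p/|\nu|}}{\ell_{j\nu}}\ge\frac{4^{-k-1}}{\sum_{\nu\in\mathcal W}\pi_{j\nu}^{2-p/|\nu|}\ell_{j\nu}}\ge\frac{4^{-k-1}}{\tau_j}.
$$

Multiplying by $\frac12(h_j^Ta)^p$ proves part 1.

For part 3, take $\omega=\sum_iq_if_i^2\pi_i$. Given $\xi\in\mathbb R_+^R$, apply part 2, in its homogeneous form, with $a$ replaced by $(a_r\xi_r)_r$. Together with Jensen's inequality, this gives

$$
f_j^2(\pi_j^T\xi)^p\le S\sum_iq_if_i^2(\pi_i^T\xi)^p\le S\sum_r\omega_r\xi_r^p .
$$

Duality between $L^p(\omega)$ and $L^{P'}(\omega)$ proves part 3. ∎

## Appendix E: Proof of Lemma 3

The proof uses Maurey's sampling method [16] twice, once for $a$ and once for a norm on $v$. It then uses a perceptron-type covering argument, as in [17]. To count the outcomes, we need Warren's bound.

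**Fact 2** (see [18]). *A list of $N$ real polynomials of degree at most $D$ in $n$ variables has at most $(8eDN)^n$ sign patterns in $\{-,0,+\}^N$.*

Fix $f=f(a,v)\in\mathcal F$, with $v$ in the row space of $H$. Let $T=\lceil C_0S\eta^{2-P}\delta^{-2}\rceil$ for a large constant $C_0$.

**Step 1: replace $a$ by a sparse vector.** Draw $r_1,\dots,r_T$ independently from $\omega$, and put

$$
\hat a=\frac1T\sum_l\frac{a_{r_l}}{\omega_{r_l}}e_{r_l},\qquad \rho_j=\frac{h_j^T\hat a}{h_j^Ta}=\frac1T\sum_l\frac{\pi_{jr_l}}{\omega_{r_l}} .
$$

Then $\mathbb E\rho_j=1$. Since $1<P'\le2$, symmetrization and Lemma 2(3) give $\mathbb E|\rho_j-1|\le2(S/(Tf_j^2))^{1/P}$. By Markov's inequality, for each $j$, with probability at least $0.9$ we have both $\rho_j\le20$ and

$$
|f_j||\rho_j-1|\le40(\eta|f_j|)^{1-2/P}\delta^{2/P}\le40(\eta|f_j|+\delta).
$$

Let $r(j)$ be the first index that maximizes $h_{jr}\hat a_r$. Round the ratio $h_j^T\hat a/(h_{jr(j)}\hat a_{r(j)})\in[1,R]$ down to a multiple $\gamma_j$ of $\eta$. Put

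$$
u_j=q_j^{-1/2}\big(\gamma_jh_{jr(j)}\hat a_{r(j)}\big)^{p/2}.
$$

We have $|t^{p/2}-1|\le C|t-1|$ on $[0,20]$. So, on the event above,

$$
|u_jh_j^Tv-f_j|\le C(\eta|f_j|+\delta),\qquad |u_jh_j^Tv|\le20^{p/2}|f_j|. \tag{10}
$$

**Step 2: construct a norm for $v$.** Draw $\nu_1,\dots,\nu_T$ independently, with probabilities proportional to $\mu_\nu v^TM_\nu v$. These numbers sum to at most $1$. Put

$$
Q=\frac1T\sum_l\frac{M_{\nu_l}}{v^TM_{\nu_l}v},\qquad 
\zeta_j=\frac1T\sum_l\frac{(h_j^Tv)^2}{\lambda_{j\nu_l}\,v^TM_{\nu_l}v}.
$$

Then $v^TQv=1$. By (8), the summands of $\zeta_j$ lie in $[0,1]$. By Lemma 2(1), their mean is at least $f_j^2/S$.

Suppose $|f_j|\ge\delta$. For $C_0\ge40$, Chebyshev's inequality gives $\zeta_j\ge f_j^2/(2S)$ with probability at least $0.9$. Also, (8) gives $h_j^TQ^{-1}h_j\le(h_j^Tv)^2/\zeta_j$. Together with (10), these yield

$$
u_j^2\,h_j^TQ^{-1}h_j\le C_1S,\qquad C_1=2\cdot20^p. \tag{11}
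$$

Call an index $j\in\mathcal J$ *admissible* if it satisfies (11).

**Step 3: approximate $v$.** Start with $\hat v=0$. While some admissible $j$ has $|u_jh_j^T(v-\hat v)|>\delta$, add to $\hat v$ the multiple of $Q^{-1}h_j$ that makes this quantity zero.

By (11), each step decreases $(v-\hat v)^TQ(v-\hat v)$ by more than $\delta^2/(C_1S)$. For $C_0\ge C_1$, the process stops within $T$ steps. Thus

$$
\hat v=Q^{-1}\sum_{l=1}^Tt_lh_{i_l}\qquad\text{with } i_l\in\mathcal J,\ t_l\in\mathbb R .
$$

For admissible $j$, let $g_j$ be $u_jh_j^T\hat v$ rounded down to a multiple of $\delta$. For other $j$, let $g_j=0$. In all cases $|g_j|\le\sqrt{C_1S}+2\delta$.

For each $j\in\mathcal J$, with probability at least $0.8$,

$$
|g_j-f_j|\le C(\eta|f_j|+\delta). \tag{12}
$$

Indeed, on the events of Steps 1 and 2, either $j$ is admissible and (10) applies, or $|f_j|<\delta$.

**Step 4: count the possible vectors $g$ over all $f$.** There are at most $(R|\mathcal V|s)^T\le s^{CT}$ choices of the indices $r_l,\nu_l,i_l$. Fix one choice.

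The list $(r(j),\gamma_j)_{j\in\mathcal J}$ is determined by the signs of at most $s^C$ linear forms in the at most $T$ nonzero entries of $\hat a$. By Fact 2, it has at most $s^{CT}$ values. Fix this list as well.

Now treat the numbers $\hat a_{r_l}^{p/2}$, the coefficients of the $M_{\nu_l}$ in $Q$, and the $t_l$ as at most $3T$ real variables. Each $u_j$ is a fixed multiple of one variable. By Cramer's rule and $\det Q>0$, admissibility and all the rounded values are determined by the signs of at most $s^C$ polynomials of degree at most $R+1$. By Fact 2, there are at most $s^{CT}$ possible vectors $g$ in total.

**Step 5: make all coordinates accurate.** Take the coordinatewise median of $O(\log s)$ independent copies of $g$. By Hoeffding's inequality and a union bound, some outcome satisfies (12) on all of $\mathcal J$. The logarithm of the number of possible medians is at most $CT\log^2s$.

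Running the construction with $\eta$ and $\delta$ divided by a constant improves (12) to $\eta|f_j|+\delta/2$. Finally, move each coordinate toward zero by $\delta/2$, stopping at zero. The result satisfies both required inequalities. ∎

## Appendix F: Proof of Theorem 3

Let $\eta=\varepsilon/C$ for a large constant $C$. The hypothesis then ensures $s\ge S\eta^{-P}\log^4s$. Write $\langle y\rangle=s^{-1}\sum_ly_{j_l}$, and put

$$
U=\sup_{f\in\mathcal F}\langle f^2\rangle,\qquad D=\sup_{f\in\mathcal F}|\langle f^2\rangle-1| .
$$

The chaining and symmetrization below follow the pattern of [19], [20]. As in [9], [10], we control differences of losses rather than the losses themselves.

**Step 1: a Rademacher bound.** Let $b\in\mathbb R_+^J$ and $\alpha\in[0,1]$. Let $\psi(t)$ be either $|t|^{2-\alpha}$ or $\operatorname{sgn}(t)|t|^{2-\alpha}$. With independent uniform signs $\sigma_l$, define

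$$
Z_\alpha=\sup_{f\in\mathcal F}\Big|\frac1s\sum_l\sigma_lb_{j_l}^\alpha\psi(f_{j_l})\Big| .
$$

We claim that, for a fixed sample and every $t\ge1$,

$$
(\mathbb E_\sigma Z_\alpha^t)^{1/t}\le C_t\,\eta\,\langle b^2\rangle^{\alpha/2}(1+U)^{1-\alpha/2}. \tag{13}
$$

Put $\delta_i=2^{-i}\sqrt S$, and stop at the first index $L=O(\log s)$ with $\delta_L\le\eta$. Apply Lemma 3 to the sampled indices at each scale $\delta_i$.

For $f\in\mathcal F$, start from $g^0=0$. Obtain $g^i$ by moving each coordinate of $g^{i-1}$ toward the scale-$i$ approximation of $f$, stopping on arrival or after distance $\delta_i$. By induction,

$$
|g_j^i-f_j|\le\eta|f_j|+\delta_i,\qquad |g_j^i|\le2|f_j|,\qquad |g_j^i-g_j^{i-1}|\le\delta_i .
$$

The pair $(g^{i-1},g^i)$ is determined by the first $i$ approximations. The logarithm of the number of such pairs is therefore at most $CS\eta^{2-P}\delta_i^{-2}\log^2s$.

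We have $|\psi(g_j^i)-\psi(g_j^{i-1})|\le4\delta_i|f_j|^{1-\alpha}$. By Hölder's inequality, the corresponding Rademacher sum is subgaussian with parameter at most

$$
4\delta_i\,s^{-1/2}\langle b^2\rangle^{\alpha/2}U^{(1-\alpha)/2}.
$$

Apply the maximal inequality for subgaussian variables at each scale. The $L$ scales together contribute at most

$$
C_t(S\eta^{2-P}/s)^{1/2}\log^2s\;\langle b^2\rangle^{\alpha/2}U^{(1-\alpha)/2}\le C_t\eta\langle b^2\rangle^{\alpha/2}U^{(1-\alpha)/2}.
$$

Replacing $g^L$ by $f$ costs at most $4\eta\langle b^\alpha|f|^{1-\alpha}(|f|+1)\rangle$. Another use of Hölder's inequality proves (13).

**Step 2: all Hessians are preserved.** Use symmetrization and (13) with $\alpha=0$. This gives $\|D\|_{L^\beta}\le C\eta(2+\|D\|_{L^\beta})$. Since $D$ is bounded and $\eta$ is small,

$$
\|D\|_{L^\beta}\le C\eta. \tag{14}
$$

Replacing one index $j_l$ by an independent copy changes $U$ by at most $S/s\le1$. Consequently,

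$$
\mathbb E\big[\langle b^2\rangle(1+U)^{\beta-1}\big]\le\Big(\sum_jq_jb_j^2\Big)\mathbb E(2+U)^{\beta-1}\le C\sum_jq_jb_j^2 .
$$

Combining this with (13), for $\alpha\in\{1,2/\beta\}$ we obtain

$$
\mathbb EZ_\alpha^{2/\alpha}\le C\eta^{2/\alpha}\sum_jq_jb_j^2. \tag{15}
$$

**Step 3: one entry.** For $p>0$, (1) gives

$$
d(x|m)\asymp(x+m)^p(x-m)^2\asymp(x^{\beta/2}-m^{\beta/2})^2. \tag{16}
$$

Fix $x,m^*\ge0$, and write $d^*=d(x|m^*)$. Differentiating in $m$ verifies the identity

$$
d(x|m)-d^*=d(m^*|m)+\chi(m),\qquad \chi(m)=(m^*-x)\int_{m^*}^mt^p\,dt. \tag{17}
$$

Define $\varphi(m)=(m+(p+1)m^*)^{p/2}(m-m^*)$. Direct calculation gives

$$
\varphi'(m)\ge\tfrac12m^{p/2},\qquad |m-m^*|^\beta\le\varphi(m)^2\le C\,d(m^*|m).
$$

By (16), both $(x-m^*)^2(m^*)^p$ and $|x-m^*|^\beta$ are at most $Cd^*$. Since $m^{p/2}\le C\big((m^*)^{p/2}+|m-m^*|^{p/2}\big)$, it follows that

$$
|\chi'|\le2|x-m^*|\,m^{p/2}\varphi'\le C\sum_{\alpha\in\{1,2/\beta\}}(d^*)^{\alpha/2}|\varphi|^{1-\alpha}\varphi' .
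$$

Thus the increments of $\chi$ are bounded in absolute value by those of

$$
C\sum_{\alpha\in\{1,2/\beta\}}(d^*)^{\alpha/2}\operatorname{sgn}(\varphi)|\varphi|^{2-\alpha}. \tag{18}
$$

**Step 4: one response.** Let $A^*$ be optimal; it exists because $F$ is continuous and coercive. Fix a column $x$ of $X$ and the corresponding row $a^*$ of $A^*$. Define $d_j^*,\chi_j,\varphi_j$ by Step 3, using $x_j$ and $m_j^*=h_j^Ta^*$.

Set $b_j=(d_j^*/q_j)^{1/2}$ and $f^a=f(a+(p+1)a^*,\,a-a^*)$. Then $\varphi_j(h_j^Ta)=\sqrt{q_j}\,f_j^a$. Consider

$$
\Gamma=\sup_{a\ge0}\Big[\sum_j(1-w_j)\chi_j(h_j^Ta)-\eta\|f^a\|^2\Big],
$$

which is nonnegative, as $a=a^*$ shows. Symmetrization gives

$$
\mathbb E\Gamma\le2\,\mathbb E\sup_{a\ge0}\Big[\frac1s\sum_l\sigma_l\frac{\chi_{j_l}(h_{j_l}^Ta)}{q_{j_l}}-\frac\eta2\|f^a\|^2\Big].
$$

We may replace each $\chi_j$ by (18) without decreasing the right side. This is the contraction principle, applied one sign at a time through the identity

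$$
\mathbb E_\sigma\sup_a[\sigma u(a)+V(a)]=\tfrac12\sup_{a,a'}\big[|u(a)-u(a')|+V(a)+V(a')\big].
$$

Write $\rho=\|f^a\|$. By homogeneity and (15), with $\alpha$ ranging over $\{1,2/\beta\}$,

$$
\mathbb E\Gamma\le2\sum_\alpha\mathbb E\sup_{\rho\ge0}\Big[CZ_\alpha\rho^{2-\alpha}-\frac\eta4\rho^2\Big]
\le C\sum_\alpha\eta^{1-2/\alpha}\,\mathbb EZ_\alpha^{2/\alpha}\le C\eta\sum_jd_j^*. \tag{19}
$$

**Step 5: all responses.** Let $\Gamma_i$ be the quantity $\Gamma$ for column $i$, and sum (19) over the columns. By (14) and Markov's inequality, with probability at least $0.9$,

$$
D\le C\eta\qquad\text{and}\qquad\sum_i\Gamma_i\le C\eta\cdot\mathrm{OPT}.
$$

By (1),

$$
d(m_j^*|h_j^Ta)=q_j\int_0^1(1-t)\,f_j\big((1-t)a+ta^*,\,a-a^*\big)^2dt .
$$

The weights therefore preserve $\sum_jd(m_j^*|h_j^Ta)$ within a factor $1\pm D$, for all $a$ and $a^*$ simultaneously.

For $A\in\mathcal A$, put $B=\sum_{j,i}d(h_j^Ta_i^*|h_j^Ta_i)$. By (16), $B\le C(F(A)+\mathrm{OPT})$. Now (17) and the bound $\varphi^2\le C\,d(m^*|m)$ give

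$$
[F(A)-F(A^*)]-[F_w(A)-F_w(A^*)]\le(D+C\eta)B+\sum_i\Gamma_i\le C\eta\,(F(A)+\mathrm{OPT}).
$$

If $A$ minimizes $F_w$, the second bracket is nonpositive. Our choice of $\eta$ then gives $F(A)\le(1+\varepsilon)\mathrm{OPT}$. ∎

## Appendix G: Proof of Theorem 4

*Part 1.* Let $r_0=\lfloor R/2\rfloor$ and $0<\theta\le1$. Suppose $\mathcal B$ is a family of $m$-element subsets of $[r_0]$ with

$$
\sum_{B'\in\mathcal B\setminus\{B\}}\big(|B\cap B'|/m\big)^p\le\theta/2\qquad(B\in\mathcal B).
$$

For $(B,r)\in\mathcal B\times[r_0]$, take

$$
h=(\mathbf 1_B,e_r),\qquad a=(\mathbf 1_B,0),\qquad v=(0,e_r),
$$

and add a zero coordinate if $R$ is odd. These vectors satisfy (3) with $\theta/2$ and unit multiplicities. Since $p>0$, replacing the zeros of $h$ and $a$ by a small positive number gives a $\theta$-isolating family of size $r_0|\mathcal B|$.

Taking $\mathcal B$ to be the singletons gives size $r_0^2$.

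For $p>2$, use the polynomial designs of [21]. Choose a prime $m\in[\sqrt{r_0}/2,\sqrt{r_0}]$, and let $k=\lceil p\rceil$. For large $R$, the graphs of the polynomials of degree less than $k$ over $\mathbb F_m$ form $m^k$ subsets of an $m^2$-element set. Each has $m$ elements, and any two share fewer than $k$. Keeping $\lfloor(\theta/2)(m/k)^p\rfloor$ of them gives an isolating family of size at least $c\theta R^{1+p/2}$.

Apply Lemma 1 with $\theta=1/(8K)$.

*Part 2.* Take the family above with $\theta=1$. It has size $n\ge cR^{\max\{2,\beta/2\}}$. Repeat every row $N$ times, and let $I=n$. Choose $t_i>0$ with $\frac12t_i^2(h_i^Ta_i)^p(h_i^Tv_i)^2=\Delta$. Let $\mathcal A$ consist of the factors with rows $a_i+\hat\sigma_it_iv_i$, for $\hat\sigma\in\{\pm1\}^n$.

Draw $\sigma$ uniformly from $\{\pm1\}^n$. In column $i$, give each copy of $h_i$ the value $h_i^T(a_i+\xi t_iv_i)$, where the $\xi$ are independent signs with mean $4\varepsilon\sigma_i$. Give the copies of every other $h_j$ the value $h_j^Ta_i$.

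Take $\Delta$ small and $N$ large. By (1) and the law of large numbers, with probability at least $0.99$ the loss of either choice $\hat\sigma_i$, in every column $i$, is

$$
N\Delta\,\big(2-8\varepsilon\sigma_i\hat\sigma_i+\theta_i\pm\varepsilon/10\big).
$$

Here $\theta_i\in[0,1]$ does not depend on the choice. On this event, a $(1+\varepsilon)$-optimal factor has at most $n/4$ wrong signs. An accurate algorithm therefore recovers $\sigma$ within Hamming distance $n/4$ with probability at least $0.6$.

A Hamming ball of that radius has uniform measure at most $e^{-n/8}$. By Fano's inequality, the observations must carry at least $0.6\,n/8-\log2$ nats of information about $\sigma$. Each fiber contains one random sign of mean $\pm4\varepsilon$, so it contributes at most $16\varepsilon^2$ nats given the earlier observations. Hence $s\ge cn/\varepsilon^2$. ∎
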